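\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Byzantine-Resilient Multi-Agent Reinforcement Learning at the Optimal Connectivity Threshold}
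\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider actor-critic multi-agent reinforcement learning (AC-MARL) when an attacker may rewrite $F$ messages at every time step. Lee and Panagou recently recovered the attack-free limits in this setting, on undirected networks that contain many redundant two-hop paths at all times. We determine exactly which networks permit such recovery. Under linear function approximation, an arbitrary sequence of directed graphs permits it if and only if every cut is crossed by more than $2F$ transmissions at infinitely many time steps. For a fixed graph and two rounds per step, this is $(F+1)$-edge-connectivity. We also give an efficient algorithm, Cut-Optimal Resilient AC-MARL (CORAC-MARL), for networks that meet the cut bound at every step or on average over windows. Its entire learning trajectory is independent of the attack, and on undirected graphs each message can be a single bounded integer. Finally, we identify the sparsest admissible networks and show that the windowed condition is checked by a minimum-cut computation.
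\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperative} multi-agent reinforcement learning (MARL) asks a team of agents to maximize the average of rewards that each of them observes privately. In the decentralized actor-critic (AC-MARL) scheme of Zhang et al.~\cite{zhang}, the agents learn this average by mixing their parameter estimates with those of their neighbors.

The mixing step exposes the team to attack. One adversarial participant can redirect the learning process~\cite{figura}, and exact policy evaluation is impossible in general when some agents are Byzantine~\cite{hairi}. Defenses based on trimming and projection~\cite{wu,ye} accordingly reach only a neighborhood of the attack-free limits, under graph conditions such as $(2F+1)$-robustness~\cite{leblanc}.

Lee and Panagou showed that this error can be removed when the agents are honest and at most $F$ transmissions per step are corrupted, first for Q-learning~\cite{leeQ} and then for AC-MARL~\cite{lee}. The latter work is our starting point and, to our knowledge, the strongest result for this model. Its algorithm, FRAC-MARL, uses two communication rounds per step and votes among relayed copies of each message. It requires every communication graph to be undirected and $(r,r-2F-1)$-redundant for some $r>2F$.

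That requirement is only sufficient, and it is restrictive. It calls for pairs of agents joined by $2F+1$ paths of length at most two, so it fails for every $F\ge1$ on rings, square grids and hypercubes. It also excludes one-way links and temporary disconnection. In addition, each relayed message contains the parameters of an entire neighborhood.

The literature on reliable communication suggests that cuts are the true obstacle. On a fixed graph, $2F+1$ is the classical connectivity threshold for faulty nodes~\cite{dolev} and links~\cite{pelc}, and link faults that move between rounds are studied in~\cite{santoro}. Time-varying graphs with a fixed set of faulty nodes are characterized in~\cite{maurer,bonomi}. Reaching such thresholds with short messages on an unknown graph is harder. Hitron and Parter~\cite{hitron} broadcast in $(FD\log n)^{O(F)}$ rounds against $F$ fixed faulty edges in a fixed $n$-node graph of diameter $D$. The result of Fischer and Parter~\cite{fischer} for moving faults on general $(2F+1)$-edge-connected graphs assumes a known topology or a fault-free setup phase.

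In this paper, the graph and the attacked links may both change at every step, and neither is known to the agents. We separate learning from communication. Each agent learns from its own reward and announces its progress through single bits, which are delivered without error by protocols that rely on cuts alone.

\subsubsection*{Contributions}
\begin{itemize}
\item We propose CORAC-MARL and prove that it attains the attack-free limits under a cut condition strictly weaker than that of~\cite{lee} (Theorems~\ref{thm:critic} and~\ref{thm:actor}). The graphs may be directed, may depend on the state, and may all be disconnected. The attack budget need only hold on average over windows. The trajectory does not depend on the attack, and we bound its distance from a centralized critic.
\item We give a necessary and sufficient condition for exact learning on an arbitrary sequence of directed graphs (Theorem~\ref{thm:iff}). In particular, no algorithm can work under a weaker requirement on the individual graphs than ours.
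\item As a tool, we deliver a bit deterministically in $O(n^3)$ rounds with $O(\log n)$-bit messages, against $F$ moving faults per round, on any unknown sequence of undirected $(2F+1)$-edge-connected graphs (Lemma~\ref{lem:counter}). The bound is uniform in $F$.
\item We show that, with two rounds per step and $1\le F\le n-2$, a fixed undirected network needs exactly $\lceil (F+1)n/2\rceil$ links. The construction in~\cite{lee} uses about $(2F+1)n$ when $n\gg F$.
\end{itemize}

\section{Notation}
The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\one$ is the all-ones vector. We set $\sgn(0)=0$ and let $\clip_H$ be the projection of $\R$ onto $[-H,H]$. A \emph{cut} is a nonempty proper subset of the vertex set. A graph is \emph{$\kappa$-edge-connected} if at least $\kappa$ edges leave every cut. We abbreviate ``almost surely'' to a.s. The symbols $O(\cdot)$ and $o(\cdot)$, applied to random sequences, are meant along each sample path.

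\section{Preliminaries}
The agents $\Vcal=\{1,\dots,n\}$, $n\ge2$, share a clock and communicate over simple directed graphs $\Gcal_t=(\Vcal,\Ecal_t)$, where $(j,i)\in\Ecal_t$ means that $j$ can send to $i$ at time $t$. The graph is \emph{undirected} if $\Ecal_t$ is symmetric. Each time step contains $R\ge1$ communication rounds; in~\cite{lee}, $R=2$. A \emph{transmission} is a tuple $(t,z,j,i)$ with $z\in\{1,\dots,R\}$ and $(j,i)\in\Ecal_t$. A receiver knows on which link a message arrives. The number of transmissions leaving a cut $\Pcal$ at time $t$ is
\[
c_t(\Pcal)=R\,\big|\{(j,i)\in\Ecal_t: j\in\Pcal,\ i\notin\Pcal\}\big|.
\]

The environment has a finite state space $\Scal$, a finite joint action space $\Acal=\prod_i\Acal^i$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. All agents observe $y_t=(s_t,a_t,s_{t+1})$. Only agent $i$ observes $r^i_{t+1}=r^i(s_t,a_t)$, and no reward function is known in advance. The team reward is $\bar r=\frac1n\sum_i r^i$.

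\subsection{Objective and Policy Parameterization}
The agents independently draw $a^i_t\sim\pi^i_{\theta^i_t}(\cdot\mid s_t)$, with $\theta^i_t\in\Theta^i$, and seek a large discounted return for $\bar r$. Write $\Theta=\prod_i\Theta^i$ and $\pi_\theta=\prod_i\pi^i_{\theta^i}$, and let $P_\theta$ be the state transition matrix under $\pi_\theta$. Assumptions~\ref{as:policy}--\ref{as:honest} below are all made in~\cite{lee}.

\begin{assumption}\label{as:policy}
Each $\Theta^i$ is a product of compact intervals of positive length. The policies are positive and continuously differentiable in the parameter, and every $P_\theta$ is irreducible and aperiodic.
\end{assumption}

Let $d_\theta$ be the stationary distribution of $P_\theta$. The matrix $I-P_\theta+\one\mu^\top$ is invertible whenever $\mu^\top\one\ne0$. Indeed, multiplying by $d_\theta^\top$ shows that a null vector $x$ has $\mu^\top x=0$. Then $P_\theta x=x$, so $x$ is constant and hence zero. Since $d_\theta^\top(I-P_\theta+\one\one^\top)=\one^\top$, the vector $d_\theta$ is continuously differentiable in $\theta$. By compactness, $d_\theta$ and $\pi_\theta$ are bounded away from zero. We write $\Ebb_\theta$ for expectation over $y=(s,a,s')$ with law $d_\theta(s)\pi_\theta(a\mid s)P(s'\mid s,a)$.

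\subsection{Decentralized Policy Evaluation}
The value function and the team reward are approximated by $\phi(s)^\top v$ and $f(s,a)^\top\lambda$, where $v\in\R^L$ and $\lambda\in\R^M$. Put $p=L+M$.

\begin{assumption}\label{as:features}
The vectors $\phi(s)$ span $\R^L$, and the vectors $f(s,a)$ span $\R^M$.
\end{assumption}

\begin{assumption}\label{as:steps}
Each step-size sequence $\eta\in\{\alpha^v,\alpha^\lambda,\alpha^\theta\}$ is positive and satisfies $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\eta_{t+1}/\eta_t\to1$. Moreover, $\alpha^\theta_t=o(\min\{\alpha^v_t,\alpha^\lambda_t\})$.
\end{assumption}

Given a reward sample $\varrho$, the local step of~\cite{zhang} maps $u=(v,\lambda)$ to $\Tcal_t(u,\varrho)=(v^+,\lambda^+)$, where
\begin{subequations}\label{eq:local}
\begin{align}
v^+&=v+\alpha^v_t\big(\varrho+(\gamma\phi(s_{t+1})-\phi(s_t))^\top v\big)\phi(s_t),\\
\lambda^+&=\lambda+\alpha^\lambda_t\big(\varrho-f(s_t,a_t)^\top\lambda\big)f(s_t,a_t).
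\end{align}
\end{subequations}
For a reward function $r$, let $w_\theta[r]=(v,\lambda)$ solve
\begin{subequations}\label{eq:fixed}
\begin{align}
\Ebb_\theta\big[\big(r(s,a)+(\gamma\phi(s')-\phi(s))^\top v\big)\phi(s)\big]&=0,\\
\Ebb_\theta\big[\big(r(s,a)-f(s,a)^\top\lambda\big)f(s,a)\big]&=0.
\end{align}
\end{subequations}
The solution is unique by Lemma~\ref{lem:track}. The pair $w_\theta=(v_\theta,\lambda_\theta):=w_\theta[\bar r]$ is the attack-free limit in~\cite[Theorem~1]{lee}. For $w=(v,\lambda)$, define
\begin{align*}
\delta(w,y)&=f(s,a)^\top\lambda+(\gamma\phi(s')-\phi(s))^\top v,\\
h(\theta)&=\Ebb_\theta\big[\delta(w_\theta,y)\nabla_\theta\log\pi_\theta(a\mid s)\big].
\end{align*}
The attack-free actor dynamics of~\cite[Theorem~2]{lee} are
\begin{equation}\label{eq:ode}
\dot\theta=\hat\Psi_\Theta[h(\theta)].
\end{equation}
Here $\Psi_\Theta$ is the Euclidean projection onto $\Theta$, and $\hat\Psi_\Theta$ sets to zero those coordinates that point out of $\Theta$ at $\theta$. A solution is an absolutely continuous path in $\Theta$ that satisfies~\eqref{eq:ode} almost everywhere.

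Let $\theta(\cdot)$ be the piecewise linear path with value $\theta_t$ at time $\sum_{l<t}\alpha^\theta_l$. We say that $\{\theta_t\}$ \emph{follows}~\eqref{eq:ode} if every sequence of shifts $\theta(\tau_j+\cdot)$, $\tau_j\to\infty$, has a subsequence converging to a solution of~\eqref{eq:ode} uniformly on compact intervals.

\subsection{Byzantine Resilient AC-MARL}
For an integer $B\ge1$, a \emph{window} is a block of time steps $\{mB,\dots,(m+1)B-1\}$, $m\ge0$.

\begin{definition}[Edge attacks]
A transmission is \emph{corrupted} if its message is altered or dropped. An \emph{$(F,B)$-attack} corrupts at most $\bar F:=FB$ transmissions in each window. An \emph{$F$-total attack} is an $(F,1)$-attack.
\end{definition}

The $F$-total attack is the model of~\cite{lee}, and it is an $(F,B)$-attack for every $B$. The attacker knows the problem instance, the algorithm, and every random variable drawn so far. Except in Theorem~\ref{thm:iff}, the graphs may depend on this information too. Neither may depend on future random draws.

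\begin{assumption}\label{as:honest}
Every agent runs the algorithm as specified.
\end{assumption}

\begin{problem}\label{prob}
Determine the graph sequences on which some algorithm achieves the following a.s., for every instance satisfying Assumptions~\ref{as:policy}--\ref{as:honest} and every $F$-total attack:
\begin{itemize}
\item[(P1)] each agent's estimate $w^i_t=(v^i_t,\lambda^i_t)$ satisfies $w^i_t-w_{\theta_t}\to0$;
\item[(P2)] $\{\theta_t\}$ follows~\eqref{eq:ode}.
\end{itemize}
We call such an algorithm \emph{exact}.
\end{problem}

\section{Method}
The method rests on two observations. First, $\Tcal_t$ is linear in $(u,\varrho)$ and is the same map for all agents. If each agent iterates it with its own reward and never mixes, the average of the iterates is the iterate of a central learner who sees $\bar r$. Second, these private iterates move more and more slowly. One bit per coordinate, sent at fixed intervals, is therefore enough to track them. The network may thus spend many steps on a single bit, and can exploit paths of any length.

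\subsection{Cut-Optimal Resilient Actor-Critic MARL (CORAC-MARL)}
Define
\begin{gather*}
\alpha_t=\alpha^v_t+\alpha^\lambda_t,\qquad \beta_t=\alpha_t\log(2+1/\alpha_t),\\
\ell_t=\big(\min\{\alpha^v_t,\alpha^\lambda_t\}/\alpha^\theta_t\big)^{1/2}.
\end{gather*}
By Assumption~\ref{as:steps}, $\beta_t\to0$, $\alpha_t=o(\beta_t)$, $\beta_{t+1}/\beta_t\to1$ and $\ell_t\to\infty$. The actor update is
\begin{equation}\label{eq:actor}
\theta^i_{t+1}=\Psi_{\Theta^i}\big(\theta^i_t+\alpha^\theta_t\,\delta^i_t\,\nabla_{\theta^i}\log\pi^i_{\theta^i_t}(a^i_t\mid s_t)\big),
\end{equation}
with $\delta^i_t=\clip_{\ell_t}(\delta(w^i_t,y_t))$. The clipping will act only finitely often. It ensures, whatever the estimates $w^i_t$ are, that
\begin{equation}\label{eq:slow}
\|\theta_{t+1}-\theta_t\|=O(\alpha^\theta_t\ell_t)=o(\min\{\alpha^v_t,\alpha^\lambda_t\}).
\end{equation}

Algorithm~\ref{alg} divides time into epochs of $T$ steps. Agent $i$ keeps a private iterate $u^i_t$ and a register $\hat u^{i,k}$ for each $k\in\Vcal$. The registers use one-bit difference coding with a shrinking step, a device familiar from quantized consensus~\cite{li}.

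\begin{algorithm}[t]
\caption{CORAC-MARL at agent $i$}\label{alg}
Choose $u^i_0\in\R^p$ and $\theta^i_0\in\Theta^i$; set $\hat u^{i,k}_0=0$ for all $k$\;
\For{$m=0,1,2,\dots$}{
Let $b^i_m\in\{\pm1\}^p$ list the signs of $u^i_{mT}-\hat u^{i,i}_m$, using $+1$ for a zero entry\;
\For{$t=mT,\dots,(m+1)T-1$}{
Set $w^i_t=\frac1n\sum_k\hat u^{i,k}_m$\;
Draw $a^i_t$; observe $y_t$ and $r^i_{t+1}$\;
Apply~\eqref{eq:actor}; set $u^i_{t+1}=\Tcal_t(u^i_t,r^i_{t+1})$\;
Run one time step of the delivery protocol for the bits of $b^1_m,\dots,b^n_m$\;
}
For each $k$, set $\hat u^{i,k}_{m+1}=\hat u^{i,k}_m+\beta_{mT}\,b^{i,k}_m$, where $b^{i,k}_m$ is the decoded value of $b^k_m$\;
}
\end{algorithm}

Each of the following two protocols delivers a bit $b\in\{\pm1\}$ from a source $k$ to all agents in $K$ windows. The $np$ bits of an epoch are sent in a fixed order, $q$ at a time, where $1\le q\le np$ is a design choice. Thus $T=BK\lceil np/q\rceil$.

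\emph{Counter protocol (undirected graphs).} Let $\Delta$ be a known integer bound on the number of transmissions addressed to one agent in a window. The value $\Delta=RB(n-1)$ is always valid. Put
\[
\omega=2\Delta+1,\qquad H=\omega n,\qquad K=\omega\tbinom n2 .
\]
The source holds the constant counter $x_k=bH$, and all other counters start at $0$. Every agent sends its counter in every round. At the end of each window, each $i\ne k$ sets
\begin{equation}\label{eq:counter}
x_i\gets\clip_H(x_i+\sigma_i),\qquad \sigma_i=\sum_{\tilde x}\sgn(\tilde x-x_i).
\end{equation}
The sum runs over the values received in that window, and a missing or malformed message contributes $0$. After $K$ windows, agent $i$ outputs $\sgn(x_i)$. The value of $F$ is not used.

\emph{Subspace protocol (directed graphs).} Put $K=(\bar F+1)n$ and $N=(\bar F+1)(K+1)$. Each agent holds a subspace $U_i\subseteq\R^N$. The source always holds $\R^N$ if $b=1$ and $\{0\}$ if $b=-1$. The others start with $\{0\}$. Every agent sends a basis of its subspace in every round, and a missing or malformed message is read as $\{0\}$. After the last round of a window, each $i\ne k$ draws one independent standard Gaussian vector from each subspace received in that window, and enlarges $U_i$ by their span. After $K$ windows, it outputs $1$ if $\dim U_i>\bar FK$, and $-1$ otherwise. This protocol assumes exact real arithmetic.

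\subsection{$(F,B)$-cut-redundancy}
\begin{definition}\label{def:cut}
A graph sequence is \emph{$(F,B)$-cut-redundant} if, for every window $W$ and every cut $\Pcal$,
\[
\sum_{t\in W}c_t(\Pcal)\ge 2FB+1.
\]
\end{definition}

For $B=1$, this says that every $\Gcal_t$ is $\lceil(2F+1)/R\rceil$-edge-connected. Lemma~\ref{lem:compare} shows that the hypothesis of~\cite{lee} implies it, even if the second round is discarded.

Under this condition, uncorrupted messages form a majority across every cut, although no single agent need see such a majority. The counter protocol accumulates this surplus. Sign updates are known in robust consensus and optimization~\cite{benameur,peng}. The potential below adapts the bounds on the total load of vertex sets used in adversarial load balancing~\cite{awerbuch,akk}.

\begin{lemma}\label{lem:counter}
On an undirected $(F,B)$-cut-redundant sequence, under any $(F,B)$-attack, every agent running the counter protocol outputs $b$.
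\end{lemma}
\begin{proof}
By symmetry, let $b=-1$. Put $e_i=x_i+H\in[0,2H]$, so that $e_k=0$, and define
\[
\Gamma(e)=\max_{\Pcal\subseteq\Vcal\setminus\{k\}}\Big\{\sum_{i\in\Pcal}e_i-\omega\sum_{l=1}^{|\Pcal|}(n-l)\Big\}.
\]
The empty set gives $\Gamma\ge0$. Let $e$ and $e^+$ be the values before and after one window. We claim that
\begin{equation}\label{eq:drop}
\Gamma(e^+)>0\ \Longrightarrow\ \Gamma(e^+)\le\Gamma(e)-1.
\end{equation}
Let $\Pcal$ attain the maximum for $e^+$. Then $m=|\Pcal|$ lies between $1$ and $n-1$.

\textbf{Part 1 (separation):} Removing a vertex from $\Pcal$ cannot increase the objective, so
\[
e^+_i\ge\omega(n-m)>0\quad\text{for all } i\in\Pcal.
\]
Adding a vertex cannot increase it either, so $e^+_j\le\omega(n-m-1)$ for $j\notin\Pcal\cup\{k\}$. This bound also holds for $j=k$, because $e_k^+=0$. Each counter changes by at most $\Delta$ in a window. Hence $e_i-e_j\ge\omega-2\Delta=1$ for all $i\in\Pcal$ and $j\notin\Pcal$.

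\textbf{Part 2 (net outflow):} Consider $\sum_{i\in\Pcal}\sigma_i$, first with every received value replaced by the value sent. Transmissions inside $\Pcal$ cancel in opposite pairs. By Part~1, each transmission entering $\Pcal$ contributes $-1$, and there are at least $2\bar F+1$ of them. Each corruption changes one term by at most $2$. Therefore the actual sum is at most $-(2\bar F+1)+2\bar F=-1$. For $i\in\Pcal$ we have $e_i^+>0$, so clipping did not increase that counter, and $e^+_i\le e_i+\sigma_i$. Thus $\sum_{\Pcal}e^+_i\le\sum_{\Pcal}e_i-1$. Using $\Pcal$ as a candidate in $\Gamma(e)$ gives~\eqref{eq:drop}.

\textbf{Part 3 (termination):} Initially $e_i=\omega n$ for $i\neq k$, so $\Gamma=\omega\sum_{l=1}^{n-1}l=K$. By~\eqref{eq:drop}, $\Gamma=0$ after $K$ windows. Singletons then give $e_i\le\omega(n-1)$, that is, $x_i\le-\omega<0$.
\end{proof}

On a directed graph, the cancellation in Part~2 is lost. Dimension can then replace total load, since exchanges inside a set of agents do not change the sum of their subspaces. Counting corruptions by dimension comes from network error correction~\cite{jaggi,koetter}, and random linear coding on changing graphs is analyzed in~\cite{haeupler}.

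\begin{lemma}\label{lem:subspace}
On any $(F,B)$-cut-redundant sequence, under any $(F,B)$-attack, every agent running the subspace protocol outputs $b$ a.s.
\end{lemma}
\begin{proof}
Let $U_m(\Pcal)$ be the sum of the subspaces held by the agents in $\Pcal$ after $m$ windows. A vector drawn from an uncorrupted message in window $m+1$ lies in $U_m(\Vcal)$. If $b=-1$, it follows that $\dim U_K(\Vcal)\le\bar FK$, and all outputs are correct.

Let $b=1$. We show by induction on $m\le K$ that, a.s., every nonempty $\Pcal\subseteq\Vcal$ satisfies
\begin{equation}\label{eq:dim}
\dim U_m(\Pcal)\ge(\bar F+1)(m+|\Pcal|+1-n).
\end{equation}
If $k\in\Pcal$, the dimension is $N$ and~\eqref{eq:dim} holds. Suppose $k\notin\Pcal$. For $m=0$, the right side is nonpositive. In window $m+1$, at least $\bar F+1$ uncorrupted transmissions enter $\Pcal$. Condition on everything that precedes the Gaussian draws, and add the corresponding vectors to $U_m(\Pcal)$ one at a time. A proper subspace has Gaussian measure zero. So, a.s., each vector raises the dimension unless the subspace of its sender $j\notin\Pcal$ already lies in the current span. If all of them raise it, the dimension grows by at least $\bar F+1$. Otherwise $U_{m+1}(\Pcal)\supseteq U_m(\Pcal\cup\{j\})$ for some $j\notin\Pcal$. In both cases, the induction hypothesis gives~\eqref{eq:dim} for $m+1$.

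For $m=K$ and $\Pcal=\{i\}$, the right side of~\eqref{eq:dim} equals $\bar FK+2(\bar F+1)>\bar FK$.
\end{proof}

\subsection{Theoretical Analysis}
We first prove two facts about the learning recursions, using the standard Poisson-equation method~\cite{bmp}. They hold under Assumptions~\ref{as:policy}--\ref{as:honest} whenever~\eqref{eq:slow} does, and thus also for a fixed policy. They do not presuppose bounded iterates.

\begin{lemma}\label{lem:avg}
Let $g(\theta,y)$ be continuous in $\theta$, let $\bar g(\theta)=\Ebb_\theta[g(\theta,y)]$, and let $\eta\in\{\alpha^v,\alpha^\lambda,\alpha^\theta\}$. Then, a.s., there is a sequence $\zeta_t\to0$ such that
\[
\eta_t\big(g(\theta_t,y_t)-\bar g(\theta_t)\big)=\zeta_t-\zeta_{t+1}+o(\eta_t).
\]
\end{lemma}
\begin{proof}
It suffices to treat scalar $g$. Let $g_\theta(s)$ be the mean of $g(\theta,y)$ given the state $s$, and put
\[
\chi_\theta=(I-P_\theta+\one d_\theta^\top)^{-1}(g_\theta-\bar g(\theta)\one).
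\]
Then $d_\theta^\top\chi_\theta=0$, so $(I-P_\theta)\chi_\theta=g_\theta-\bar g(\theta)\one$. Also, $\chi_\theta$ is bounded and uniformly continuous on $\Theta$. Hence
\[
\xi_t=g(\theta_t,y_t)-\bar g(\theta_t)+\chi_{\theta_t}(s_{t+1})-\chi_{\theta_t}(s_t)
\]
is bounded and has mean zero given everything that precedes the draw of $a_t$. Since $\sum_t\eta_t^2<\infty$, the martingale $\sum_t\eta_t\xi_t$ converges a.s. Set $\zeta_t=\eta_t\chi_{\theta_t}(s_t)+\sum_{l\ge t}\eta_l\xi_l$. Then $\zeta_t\to0$, and the claimed identity holds with remainder
\[
\eta_{t+1}\chi_{\theta_{t+1}}(s_{t+1})-\eta_t\chi_{\theta_t}(s_{t+1}).
\]
This is $o(\eta_t)$ because $\eta_{t+1}/\eta_t\to1$ and $\theta_{t+1}-\theta_t\to0$.
\end{proof}

\begin{lemma}\label{lem:track}
For each reward function $r$, system~\eqref{eq:fixed} has a unique solution $w_\theta[r]$, which is linear in $r$ and Lipschitz in $\theta$. If $u_{t+1}=\Tcal_t(u_t,\varrho_t)$ and $\varrho_t-r(s_t,a_t)\to0$ a.s., then $u_t-w_{\theta_t}[r]\to0$ a.s.
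\end{lemma}
\begin{proof}
Each of the two recursions in~\eqref{eq:local} has the form
\[
x_{t+1}=x_t+\eta_t\big(A(y_t)x_t+b(y_t)+o(1)\big).
\]
For $v$, we have $A=\phi(s)(\gamma\phi(s')-\phi(s))^\top$ and $b=r\phi$. For $\lambda$, we have $A=-ff^\top$ and $b=rf$. Let $\bar A_\theta$ and $\bar b_\theta$ be the means under $\Ebb_\theta$. Since $s$ and $s'$ have the same law, the Cauchy--Schwarz inequality gives $x^\top\bar A_\theta x\le-(1-\gamma)\Ebb_\theta[(\phi(s)^\top x)^2]$ in the first case. In the second, $x^\top\bar A_\theta x=-\Ebb_\theta[(f^\top x)^2]$. By Assumption~\ref{as:features} and the lower bounds on $d_\theta$ and $\pi_\theta$, there is $c>0$ such that
\begin{equation}\label{eq:neg}
x^\top\bar A_\theta x\le-c\|x\|^2\quad\text{for all }x\text{ and }\theta.
\end{equation}
Thus $x_\theta=-\bar A_\theta^{-1}\bar b_\theta$ is the unique solution. It is linear in $r$ and continuously differentiable on the compact convex set $\Theta$, hence Lipschitz.

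Put $e_t=x_t-x_{\theta_t}$ and $g(\theta,y)=A(y)x_\theta+b(y)$, so that $\bar g=0$. By~\eqref{eq:slow},
\[
e_{t+1}=e_t+\eta_tA(y_t)e_t+\eta_tg(\theta_t,y_t)+o(\eta_t).
\]
In particular, $\|e_{t+1}-e_t\|=O(\eta_t)(1+\|e_t\|)$. Let $Z_t\to0$ and $\zeta_t\to0$ be the sequences given by Lemma~\ref{lem:avg} for $A$ and $g$, and put $\tilde e_t=(I+Z_t)e_t+\zeta_t$. For large $t$ we have $\|e_t\|\le2\|\tilde e_t\|+1$, and substitution yields
\begin{align*}
\tilde e_{t+1}&=\tilde e_t+\eta_t\bar A_{\theta_t}e_t+Z_{t+1}(e_{t+1}-e_t)\\
&\qquad+o(\eta_t)(1+\|e_t\|)\\
&=(I+\eta_t\bar A_{\theta_t})\tilde e_t+o(\eta_t)(1+\|\tilde e_t\|).
\end{align*}
By~\eqref{eq:neg}, $\|I+\eta_t\bar A_{\theta_t}\|\le1-c\eta_t+O(\eta_t^2)$. Therefore, for large $t$,
\[
\|\tilde e_{t+1}\|\le(1-c\eta_t/2)\|\tilde e_t\|+o(\eta_t).
\]
As $\sum_t\eta_t=\infty$, we obtain $\tilde e_t\to0$, and so $e_t\to0$.
\end{proof}

We can now state the guarantees for CORAC-MARL. To compare executions, generate the states and actions of each from one common sequence of independent uniform variables. The \emph{centralized critic} is the sequence defined by $\bar u_0=\frac1n\sum_ku^k_0$ and $\bar u_{t+1}=\Tcal_t(\bar u_t,\bar r(s_t,a_t))$.

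\begin{theorem}\label{thm:critic}
Let Assumptions~\ref{as:policy}--\ref{as:honest} hold, and let $\{\Gcal_t\}$ be $(F,B)$-cut-redundant. Let the agents run CORAC-MARL with the subspace protocol or, if the graphs are undirected, with either protocol. Under any $(F,B)$-attack, the following hold a.s.
\begin{itemize}
\item[(i)] All agents hold the same estimate $w^i_t=w_t$ at all times. The sequence $(s_t,a_t,\theta_t,w_t)_{t\ge0}$ is identical to that of the execution without attacks, and does not depend on the graphs.
\item[(ii)] $\|w_t-\bar u_t\|_\infty\le3\beta_t$ for all large $t$.
\item[(iii)] $w_t-w_{\theta_t}\to0$.
\end{itemize}
The same holds if $\theta$ is kept fixed, in which case $v^i_t\to v_\theta$ and $\lambda^i_t\to\lambda_\theta$ for every $i$.
\end{theorem}
\begin{proof}
(i) Countably many bits are sent. By Lemmas~\ref{lem:counter} and~\ref{lem:subspace}, a.s.\ all of them are decoded correctly. Hence $\hat u^{i,k}_m=\hat u^k_m$ does not depend on $i$. Once $b^{i,k}_m$ is replaced by $b^k_m$, neither the graphs nor the attack enter the recursions of Algorithm~\ref{alg}.

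(ii) By Lemma~\ref{lem:track}, $u^k_t-w_{\theta_t}[r^k]\to0$. So $u^k_t$ is bounded, and its increments are $O(\alpha_t)=o(\beta_t)$. Since $T$ is fixed and $\beta_{t+1}/\beta_t\to1$, we have $\sum_m\beta_{mT}=\infty$. For the same reasons, for large $m$ and $mT\le t\le(m+1)T$,
\begin{equation}\label{eq:epoch}
\|u^k_t-u^k_{mT}\|_\infty\le\tfrac12\beta_{mT},\qquad\beta_t\ge\tfrac56\beta_{mT}.
\end{equation}
Let $\varepsilon_m$ be the absolute value of a fixed coordinate of $u^k_{mT}-\hat u^k_m$. The register moves by $\beta_{mT}$ in the direction of $u^k_{mT}$, so for large $m$,
\[
\varepsilon_{m+1}\le|\varepsilon_m-\beta_{mT}|+\tfrac12\beta_{mT}.
\]
While $\varepsilon_m>2\beta_{mT}$, the error falls by at least $\beta_{mT}/2$ per epoch, which cannot continue forever. Once $\varepsilon_m\le2\beta_{mT}$, we get $\varepsilon_{m+1}\le\frac32\beta_{mT}\le2\beta_{(m+1)T}$. Hence $\varepsilon_m\le2\beta_{mT}$ for all large $m$. With~\eqref{eq:epoch}, this gives $\|u^k_t-\hat u^k_m\|_\infty\le\frac52\beta_{mT}\le3\beta_t$ throughout epoch $m$. By linearity, $\bar u_t=\frac1n\sum_ku^k_t$, and averaging over $k$ proves~(ii).

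(iii) Lemma~\ref{lem:track} gives $\bar u_t-w_{\theta_t}\to0$. Now use~(ii).
\end{proof}

The error in~(ii) is $O(\alpha_t\log(1/\alpha_t))$, and the constant $3$ does not depend on $n$, $F$ or the graphs. The time after which the bound applies does depend on $T$. We turn next to the actor, following the ODE method of~\cite{kushner}.

The \emph{basin} of a compact set $\Zcal\subseteq\Theta$ consists of the points from which every solution of~\eqref{eq:ode} approaches $\Zcal$. The set is \emph{asymptotically stable} if its basin contains a neighborhood of it in $\Theta$ and, for every $\varepsilon>0$, all solutions starting close enough to it stay within distance $\varepsilon$.

\begin{theorem}\label{thm:actor}
Under the hypotheses of Theorem~\ref{thm:critic}, the policy parameters generated by~\eqref{eq:actor} a.s.\ follow~\eqref{eq:ode} and have the same cluster points as in the execution without attacks. Moreover, a.s., $\dist(\theta_t,\Zcal)\to0$ for every asymptotically stable set $\Zcal$ whose basin contains a cluster point of $\{\theta_t\}$.
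\end{theorem}
\begin{proof}
The equality of cluster points follows from Theorem~\ref{thm:critic}(i). The rest of the proof uses only~\eqref{eq:actor} and~(P1).

\textbf{Part 1:} By~(P1), the estimates are bounded, so the clipping is eventually inactive. Write~\eqref{eq:actor} as
\[
\theta_{t+1}=\Psi_\Theta(\theta_t+\alpha^\theta_tG_t)=\theta_t+\alpha^\theta_t(G_t-\nu_t).
\]
Then $G_t=g(\theta_t,y_t)+o(1)$, where $g(\theta,y)=\delta(w_\theta,y)\nabla_\theta\log\pi_\theta(a\mid s)$ is continuous and $\bar g=h$. The sequence $G_t$ is bounded and $\|\nu_t\|\le\|G_t\|$. A coordinate of $\nu_t$ is positive only if that coordinate of $\theta_{t+1}$ is at its upper endpoint, and negative only if it is at its lower endpoint.

Let $z(\cdot)$ interpolate the partial sums of $\alpha^\theta_t\nu_t$ on the same time grid as $\theta(\cdot)$. Both paths are Lipschitz. Given $\tau_j\to\infty$, the Arzel\`a--Ascoli theorem provides a subsequence along which $\theta(\tau_j+\cdot)\to\vartheta$ and $z(\tau_j+\cdot)-z(\tau_j)\to\bar z$ uniformly on compact intervals, with Lipschitz limits. By Lemma~\ref{lem:avg}, sums of $\alpha^\theta_t(G_t-h(\theta_t))$ over intervals of bounded interpolated length tend to zero as the intervals move to infinity. Since $h$ is continuous,
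\[
\vartheta(\tau)=\vartheta(0)+\int_0^\tau h(\vartheta(\tau'))\,d\tau'-\bar z(\tau).
\]
Fix a coordinate $l$. Near a time at which $\vartheta_l$ is below its upper endpoint, $\bar z_l$ is nonincreasing. Near a time at which $\vartheta_l$ is above its lower endpoint, $\bar z_l$ is nondecreasing. Let $\tau>0$ be a point of differentiability. If $\vartheta_l(\tau)$ is interior, then $\dot{\bar z}_l=0$ and $\dot\vartheta_l=h_l$. If it is the upper endpoint, then $\dot\vartheta_l=0$ because $\tau$ is a maximizer, and $h_l=\dot{\bar z}_l\ge0$. The lower endpoint is symmetric. Hence $\vartheta$ solves~\eqref{eq:ode}.

\textbf{Part 2:} Let $D(\tau)=\dist(\theta(\tau),\Zcal)$. By Part~1, some limit of shifts is a solution that starts in the basin, so $\liminf D=0$. Suppose that $\limsup D>\varepsilon>0$. Choose $\varepsilon'\in(0,\varepsilon)$ such that all solutions starting within $\varepsilon'$ of $\Zcal$ stay within $\varepsilon/2$ and approach $\Zcal$. By continuity, there are intervals $[\tau_j,\tau_j']$ with $\tau_j\to\infty$, $D(\tau_j)=\varepsilon'$, $D(\tau'_j)=\varepsilon$, and $D\ge\varepsilon'$ in between. Pass to a subsequence along which the shifts by $\tau_j$ converge to a solution and the lengths converge in $[0,\infty]$. This solution starts at distance $\varepsilon'$. It either reaches distance $\varepsilon$ or stays at distance at least $\varepsilon'$ forever. Both contradict the choice of $\varepsilon'$.
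\end{proof}

\begin{remark}
Theorem~2 of~\cite{lee} is worded as convergence to a locally asymptotically stable equilibrium of~\eqref{eq:ode}. That wording needs a hypothesis on the ODE even without attacks: if all rewards vanish, then $h\equiv0$ and no point is asymptotically stable. Theorem~\ref{thm:actor} makes the usual hypothesis explicit, and a one-point set $\Zcal$ gives that conclusion. The agreement with the attack-free execution is unconditional.\hfill$\bullet$
\end{remark}

\begin{remark}
With the counter protocol and $q=1$, each message is one integer of $O(\log(nRB))$ bits. The price is delay: estimates are refreshed every $T$ steps, whereas FRAC-MARL mixes at every step. Each agent also stores $n$ registers, and so learns the other agents' local parameters.\hfill$\bullet$
\end{remark}

\subsection{A Necessary and Sufficient Condition}
We now settle Problem~\ref{prob}. Necessity adapts the classical argument in which a cut is split into two halves~\cite{dolev,pelc}. Sufficiency adapts the rule of accepting a message once no admissible set of faults explains it~\cite{pelc,maurer}.

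\begin{theorem}\label{thm:iff}
Let $\{\Gcal_t\}$ be any deterministic sequence of directed graphs. An exact algorithm exists if and only if
\begin{equation}\label{eq:iff}
\limsup_{t\to\infty}c_t(\Pcal)\ge2F+1\quad\text{for every cut }\Pcal.
\end{equation}
One algorithm, which knows $n$ and $F$ but not the graphs, is exact on all sequences satisfying~\eqref{eq:iff}. If~\eqref{eq:iff} fails, then (P1) is unattainable, even with randomization, unbounded messages and full knowledge of the graphs.
\end{theorem}
\begin{proof}
\textbf{Part 1 (necessity):} Suppose that $c_t(\Pcal)\le2F$ for all $t\ge t_0$. For these $t$, split the transmissions leaving $\Pcal$ into sets $X^0_t$ and $X^1_t$ of size at most $F$. Let $\Scal=\{0,1\}$, let the states be independent and uniform, give each agent one action, and use the indicators of the states as features. In instance $0$, all rewards vanish. In instance $1$, the agents in $\Pcal$ receive reward $1$ in state $1$, and all other rewards vanish. Then $\lambda_\theta=(0,0)$ in instance $0$, and $\lambda_\theta=(0,|\Pcal|/n)$ in instance $1$.

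Run any algorithm on both instances with the same states and the same internal random draws. For $t\ge t_0$ and $e\in\{0,1\}$, the attacker in execution $e$ replaces each message on $X^e_t$ by the message sent on that transmission in execution $1-e$. It can compute both executions round by round, so these are valid $F$-total attacks. From time $t_0$ on, every transmission leaving $\Pcal$ delivers the same message in both executions.

With probability $2^{-t_0}$, we have $s_t=0$ for all $t<t_0$, and the executions agree before time $t_0$. On this event, induction over the rounds shows that the agents outside $\Pcal$ have identical observations in both executions forever. Their estimates cannot converge to two different limits. So (P1) fails with positive probability in at least one instance.

\textbf{Part 2 (alarms):} Assume~\eqref{eq:iff}. We construct an \emph{alarm}, owned by one agent, which no agent accepts before the owner triggers it, and which all agents accept within finite time afterwards.

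A \emph{pattern} is a set $\Xi$ of tuples $(t,z,j,i)$ with at most $F$ tuples for each $t$. Every agent keeps one flag per pattern, initially down, and sends all its flags in every round. To trigger the alarm, the owner raises all its flags. An agent permanently raises flag $\Xi$ when it receives that flag raised through a transmission outside $\Xi$. It accepts when all its flags are up. At time $t$, flags are stored and sent as a finite table indexed by the restrictions of patterns to times at most $t$. The rule above preserves this form. A missing or malformed table is ignored.

The transmissions actually corrupted form a pattern. Its flag spreads only through uncorrupted messages, so it stays down everywhere until the owner triggers the alarm. Thus there is no premature acceptance.

After the trigger, use~\eqref{eq:iff} to choose $n-1$ consecutive finite time intervals, each of which contains, for every cut $\Pcal$, a step with $c_t(\Pcal)\ge2F+1$. Fix $\Xi$, and let $\Pcal\ne\Vcal$ be the set of agents whose flag $\Xi$ is up at the start of one of these intervals. It contains the owner. At the corresponding step, some transmission leaving $\Pcal$ is neither corrupted nor in $\Xi$. So the set grows during the interval. After $n-1$ intervals it equals $\Vcal$. The intervals do not depend on $\Xi$, so by then every agent has accepted.

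\textbf{Part 3 (learning):} Enumerate the tuples $(k,s,a,\rho)\in\Vcal\times\Scal\times\Acal\times\mathbb Q$, and run an alarm for the $m$th tuple from time $m$ on. Agent $k$ triggers it once it is running and $k$ has observed that $r^k(s,a)\ge\rho$. Agent $i$ estimates $r^k(s,a)$ by the largest $\rho$ it has accepted for $(k,s,a)$, or by $0$ if there is none. Let $\hat r^i_t$ be the average of these estimates over $k$. The agent uses~\eqref{eq:actor} and
\[
w^i_{t+1}=\Tcal_t\big(w^i_t,\hat r^i_t(s_t,a_t)\big).
\]
Apply Lemma~\ref{lem:avg} to the indicator of a pair $(s,a)$ and sum over $t$. The stationary mean of this indicator is bounded away from zero and $\sum_t\eta_t=\infty$, so every pair is visited a.s. By Part~2, $\hat r^i_t\to\bar r$. Lemma~\ref{lem:track} now gives~(P1), and Part~1 of the proof of Theorem~\ref{thm:actor} gives~(P2).
\end{proof}

For a constant sequence, \eqref{eq:iff} is the same as $(F,1)$-cut-redundancy. Any requirement on individual graphs that guarantees exact learning must therefore imply the one under which CORAC-MARL works. The algorithm in Parts~2 and~3 serves only to locate the boundary for general sequences. Its messages grow exponentially with time, it discloses the reward functions, and its transient may depend on the attack.

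\section{Cut-Redundant Network Graph}
This section treats the construction and verification of cut-redundant networks, and then compares the condition with earlier ones. A \emph{link} is an edge of an undirected graph.

\begin{prop}\label{prop:sparse}
Let $\kappa=\lceil(2F+1)/R\rceil$ and suppose that $2\le\kappa<n$. The least number of links in a fixed undirected graph that admits an exact algorithm is $\lceil\kappa n/2\rceil$, and CORAC-MARL is exact on such a graph.
\end{prop}
\begin{proof}
Theorem~\ref{thm:iff}, applied to single vertices, forces every degree to be at least $\kappa$. For $2\le\kappa<n$, Harary~\cite{harary} constructed a $\kappa$-connected, hence $\kappa$-edge-connected, graph with $n$ vertices and $\lceil\kappa n/2\rceil$ links. Theorems~\ref{thm:critic} and~\ref{thm:actor} apply to it with $B=1$.
\end{proof}

\begin{prop}
Definition~\ref{def:cut} can be checked for a given window in polynomial time, and in $O(Bn^2+n^3)$ operations if the graphs are undirected.
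\end{prop}
\begin{proof}
Give each pair $(j,i)$ a weight equal to its number of transmissions in the window. This takes $O(Bn^2)$ operations. The condition says that the minimum cut weight is at least $2FB+1$. An undirected minimum cut is found in $O(n^3)$ operations~\cite{stoer}. A directed one is found from $2(n-1)$ maximum flows, to and from a fixed vertex.
\end{proof}

In an undirected graph, call two vertices \emph{$r$-linked} if at least $r$ paths of length at most two join them. The graph is \emph{$(r,r')$-redundant}~\cite{lee} if the $r$-linked pairs form a connected graph on $\Vcal$ and all other pairs are joined by at most $r'$ such paths. It is \emph{$r$-robust}~\cite{leblanc} if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set.

\begin{lemma}\label{lem:compare}
Every $(r,r')$-redundant or $r$-robust undirected graph is $r$-edge-connected. Hence the graph sequences allowed in~\cite[Theorems~1 and~2]{lee} are $(F,1)$-cut-redundant already for $R=1$. In contrast, for each $\kappa$ there is a $\kappa$-edge-connected graph that is not $(r,r')$-redundant for any $r\ge3$.
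\end{lemma}
\begin{proof}
In a redundant graph, every cut separates some $r$-linked pair. The $r$ short paths joining that pair are edge-disjoint, and each crosses the cut. For a robust graph, apply the definition to a cut and its complement. The second claim follows because~\cite{lee} assumes $r\ge2F+1$. Finally, the $\kappa$-dimensional hypercube is $\kappa$-edge-connected, and any two of its vertices are joined by at most two paths of length at most two.
\end{proof}

The improvement over~\cite{lee} is thus strict even if only its first round is used. Using the second round to repeat the first, instead of to relay, lowers the required edge-connectivity further, from $2F+1$ to $F+1$.

\section{Examples}
The figures below follow from the results above with $R=2$. We report no simulations.

\noindent\textbf{Ten agents:} The experiments in~\cite{lee} use $n=10$ and a clique of $2F+1$ agents joined to all the others. This takes $24$ links for $F=1$ and $35$ links for $F=2$. For $F=1$, a ring with $10$ links suffices. There $\Delta=4$, a counter fits in one byte, and a bit is delivered in $K=405$ steps. For $F=2$, the Petersen graph with $15$ links suffices, with $\Delta=6$ and $K=585$. Both link counts are optimal by Proposition~\ref{prop:sparse}.

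\noindent\textbf{Hypercubes:} On the $\kappa$-dimensional hypercube, the theorems of~\cite{lee} apply only with $F=0$. CORAC-MARL tolerates $F=\kappa-1$, and no algorithm tolerates $F=\kappa$.

\noindent\textbf{Disconnected graphs:} Let $\Gcal_t$ alternate between the clique on $\Vcal\setminus\{1\}$ and the clique on $\Vcal\setminus\{2\}$, so that no $\Gcal_t$ is connected. For $n\ge3$, every cut splits one of the two cliques, and is crossed by at least $2(n-2)$ transmissions in two steps. The sequence is therefore $(F,2)$-cut-redundant whenever $n\ge2F+3$.

\section{Conclusion}
Exact actor-critic learning under Byzantine edge attacks is possible precisely when every cut carries more than $2F$ transmissions infinitely often. When this bound holds at every step, or on average over windows, CORAC-MARL reaches the attack-free limits along a trajectory that the attacker cannot influence. We leave open the optimal delay, and whether short messages suffice on all sequences satisfying~\eqref{eq:iff}.

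\begin{thebibliography}{99}
\bibitem{zhang} K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Ba\c{s}ar, ``Fully decentralized multi-agent reinforcement learning with networked agents,'' in \emph{Proc. ICML}, 2018.
\bibitem{figura} M. Figura, K. C. Kosaraju, and V. Gupta, ``Adversarial attacks in consensus-based multi-agent reinforcement learning,'' in \emph{Proc. ACC}, 2021.
\bibitem{hairi} Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu, ``On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks,'' in \emph{Proc. WiOpt}, 2024.
\bibitem{wu} Z. Wu, H. Shen, T. Chen, and Q. Ling, ``Byzantine-resilient decentralized policy evaluation with linear function approximation,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\bibitem{ye} L. Ye \emph{et al.}, ``Resilient multiagent reinforcement learning with function approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
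\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{leeQ} H. Lee and D. Panagou, ``Fully Byzantine-resilient distributed multi-agent Q-learning,'' arXiv:2604.02791, 2026.
\bibitem{lee} H. Lee and D. Panagou, ``Fully Byzantine-resilient multi-agent reinforcement learning,'' arXiv:2609.25701, 2026.
\bibitem{dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, 1982.
\bibitem{pelc} A. Pelc, ``Reliable communication in networks with Byzantine link failures,'' \emph{Networks}, vol.~22, 1992.
\bibitem{santoro} N. Santoro and P. Widmayer, ``Agreement in synchronous networks with ubiquitous faults,'' \emph{Theor. Comput. Sci.}, vol.~384, pp.~232--249, 2007.
\bibitem{maurer} A. Maurer, S. Tixeuil, and X. D\'efago, ``Reliable communication in a dynamic network in the presence of Byzantine faults,'' arXiv:1402.0121, 2014.
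\bibitem{bonomi} S. Bonomi, G. Farina, and S. Tixeuil, ``On the solvability of Byzantine-tolerant reliable communication in dynamic networks,'' arXiv:2503.22452, 2025.
\bibitem{hitron} Y. Hitron and M. Parter, ``Broadcast CONGEST algorithms against adversarial edges,'' arXiv:2004.06436, 2020.
\bibitem{fischer} O. Fischer and M. Parter, ``Distributed CONGEST algorithms against mobile adversaries,'' arXiv:2305.14300, 2023.
\bibitem{li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{benameur} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{peng} J. Peng, W. Li, and Q. Ling, ``Byzantine-robust decentralized stochastic optimization over static and time-varying networks,'' arXiv:2005.06276, 2020.
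\bibitem{awerbuch} B. Awerbuch, P. Berenbrink, A. Brinkmann, and C. Scheideler, ``Simple routing strategies for adversarial systems,'' in \emph{Proc. FOCS}, 2001.
\bibitem{akk} E. Anshelevich, D. Kempe, and J. Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' in \emph{Proc. STOC}, 2002.
\bibitem{jaggi} S. Jaggi \emph{et al.}, ``Resilient network coding in the presence of Byzantine adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{koetter} R. K\"otter and F. R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{haeupler} B. Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. STOC}, 2011.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{kushner} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
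\bibitem{harary} F. Harary, ``The maximum connectivity of a graph,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~48, 1962.
\bibitem{stoer} M. Stoer and F. Wagner, ``A simple min-cut algorithm,'' \emph{J. ACM}, vol.~44, 1997.
\end{thebibliography}
\end{document}
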